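# Nonmonotone Backtracking Can Make the Smoothing Accelerated Proximal Gradient Method Exponentially Slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing accelerated proximal gradient method with nonmonotone backtracking treats convex nonsmooth composite multiobjective problems with smoothing parameters $\mu_k=\mu_0(k+1)^{-\sigma}$, $0<\sigma<2$. Its known polynomial rates assume that the smoothness estimates stay bounded away from zero, which the method does not enforce. We show that without this assumption the worst-case merit rate is exactly $\Theta((\log k)^{-\sigma})$. The lower bound holds for every backtracking factor, for one Lipschitz forward term smoothed by its Moreau envelope, and for the best iterate. For every $\sigma>1/2$, we also construct a single problem in $\mathbb R^3$ on which the known rate fails; for $\sigma\ge1$, every polynomial rate fails on it. When $\sigma<1$, a fixed margin in the backtracking test gives the rate $\mathcal O(k^{-\min\{\sigma,1-\sigma\}})$, and this exponent is sharp.

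## 1 Introduction

Consider the problem
$$
\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x))^T,\qquad F_i=f_i+g_i, \tag{1.1}
$$
where the $f_i$ are convex with smooth approximations $\tilde f_i(\cdot,\mu)$, and the $g_i$ are proper, closed, and convex.

For $m=1$, smoothing followed by acceleration reaches accuracy $\epsilon$ in $\mathcal O(1/\epsilon)$ iterations [2]. Decreasing $\mu$ during the run removes the need to fix $\epsilon$ beforehand [3–5]. For smooth $f_i$, acceleration extends to several objectives [6]. In the smooth scalar case, backtracking may also increase the step size without harming the $\mathcal O(1/k^2)$ rate, provided that the momentum is adjusted [8, 9].

Huang [1] combined these ideas in SAPGM-Backtracking, which uses
$$
\mu_k=\frac{\mu_0}{(k+1)^\sigma},\qquad \gamma_k=\frac{\mu_k}{L_k},\qquad t_{k+1}=\frac{1+\sqrt{1+4(\gamma_k/\gamma_{k+1})t_k^2}}2 .
$$
Here $\gamma_k$ is the step size, and the search for $L_{k+1}$ begins at $L_k/\eta$ with $\eta>1$. Assuming $L_k\ge L_{\min}>0$, Huang proved merit rates $\mathcal O(k^{-\sigma})$, $\mathcal O((\log k)/k)$, and $\mathcal O(k^{\sigma-2})$ for $\sigma<1$, $\sigma=1$, and $\sigma>1$.

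This assumption fails even on easy problems. If the $f_i$ have $L$-Lipschitz gradients, so do their Moreau envelopes. Then $L_{k+1}\le\max\{L_k/\eta,\eta L\mu_{k+1}\}$, so $L_k\to0$. A small $L_k$ only means that a long step passed the test, so one might expect it to be harmless. We ask what rate the method has when $L_k$ is left free.

The closest works avoid this situation. The line search of Nguyen, Fercoq, and Cevher [10] never lowers its curvature estimate. Xin and Deng [11, Appendix B.3] impose a lower safeguard and observe that their summation argument may fail without it. Upper bounds for inexact accelerated methods show how errors are weighted by the momentum sequence [12, 13]. We know of no earlier result that determines the rate without a safeguard, or shows that one is necessary.

We prove the following results.

1. **The exact rate.** The merit function is always $\mathcal O((\log k)^{-\sigma})$, and this order is attained for all parameter choices (Theorems 4.1 and 5.1). The worst-case iteration complexity is therefore $\exp(\Theta(\epsilon^{-1/\sigma}))$.

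2. **Failure on a fixed problem.** For every $\sigma>1/2$, the rate of [1] fails on one problem in $\mathbb R^3$. For $\sigma\ge1$, the merit function exceeds $c(\log k)^{-14}$ infinitely often, even if the test has a margin (Theorem 6.1).

3. **The effect of a margin.** With a margin and $\sigma<1$, the rate is $\mathcal O(k^{-\min\{\sigma,1-\sigma\}})$, with a sharp exponent (Theorem 4.2 and Corollary 6.3). No choice of $\sigma$ then guarantees a better exponent than the $1/2$ of the subgradient method.

The mechanism is as follows. If the first trial is accepted $N$ times in a row, the weight $\gamma_kt_k^2$ becomes exponentially large in $N$. This weight never decreases. When the steps become short again, the momentum is almost undamped for exponentially many iterations. Meanwhile, the decrease of $\mu$ can supply energy of order $\mu_N$. The main work is to show that the line search need not remove this energy, which requires control of every accepted and rejected trial.

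Our constructions use three established ideas: smoothing a maximum of affine functions [14], fitting a convex function to a prescribed trajectory [15], and making a momentum method rotate in the plane [16].

Sections 2 and 3 give the preliminaries and the method. Section 4 proves the upper bounds, Sections 5 and 6 prove the lower bounds, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Merit function and assumptions

We write $r_+=\max\{r,0\}$, and $\iota_S$ for the indicator function of $S$. Optimality is measured by
$$
u_0(x)=\sup_{z\in\operatorname{dom}F}\ \min_i\,[F_i(x)-F_i(z)].
$$
This function is nonnegative and vanishes exactly at weak Pareto points [7, Theorem 3.1]. For $m=1$ it equals $F(x)-\inf F$.

**Assumption 2.1.**

(a) Each $\tilde f_i(\cdot,\mu)$ is convex, has an $(L^{\rm sm}/\mu)$-Lipschitz gradient, and tends to $f_i$ as $\mu\downarrow0$. Moreover, $|\tilde f_i(x,\mu)-\tilde f_i(x,\mu')|\le\kappa|\mu-\mu'|$.

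(b) The set $\mathcal L=\{x: F_i(x)\le F_i(x_0)+2\kappa\mu_0\text{ for all }i\}$ has diameter at most $D<\infty$.

Put $\tilde F_i=\tilde f_i+g_i$. Part (a) gives $|\tilde f_i(\cdot,\mu)-f_i|\le\kappa\mu$. For $x\in\mathcal L$, the supremum defining $u_0(x)$ may be restricted to the compact set $\mathcal L$, so it is finite.

### 2.2 Moreau envelopes

All our examples use the smoothing
$$
f^\mu(x)=\min_z\Big\{f(z)+\frac1{2\mu}\|z-x\|^2\Big\},
$$
whose minimizer is $\operatorname{prox}_{\mu f}(x)$. If $f$ is convex and $B$-Lipschitz, Assumption 2.1(a) holds with $L^{\rm sm}=1$ and $\kappa=B^2/2$. An affine function $\Psi$ with gradient $P$ has $\operatorname{prox}_{\mu\Psi}(x)=x-\mu P$ and $\Psi^\mu=\Psi-\frac\mu2\|P\|^2$.

**Lemma 2.2.** Let $f\ge\Psi$ be finite convex functions. Then $f^\mu\ge\Psi^\mu$. If $f=\Psi$ at $\operatorname{prox}_{\mu\Psi}(x)$, then $f^\mu$ and $\Psi^\mu$ have the same value and gradient at $x$.

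*Proof.* The inequality is immediate. Taking $z=\operatorname{prox}_{\mu\Psi}(x)$ gives equality at $x$. Hence $x$ minimizes the differentiable function $f^\mu-\Psi^\mu$. ∎

## 3 The Method and Its Accepted-Step Estimates

We include a margin $\nu\in[0,1)$ in the test. The method of [1] is the case $\nu=0$, run here without a stopping rule.

**Algorithm 1.** Choose $x_0\in\operatorname{dom}F$, $\mu_0\in(0,1]$, $L_0>0$, $\eta>1$, and $\sigma\in(0,2)$. Set $x_{-1}=x_0$, $t_0=1$, and $\gamma_0=\mu_0/L_0$. In iteration $k\ge0$, let $\mu=\mu_{k+1}$ and try $L=L_k/\eta,\ L_k,\ \eta L_k,\dots$ in turn.

1. Set $\gamma=\mu/L$, $\ t=\frac12\big(1+\sqrt{1+4\gamma_kt_k^2/\gamma}\big)$, and $y=x_k+\frac{t_k-1}t(x_k-x_{k-1})$.
2. Let $\hat x$ minimize
$$
\varphi(z)=\max_i\big[\tilde f_i(y,\mu)+\langle\nabla\tilde f_i(y,\mu),z-y\rangle+g_i(z)-\tilde F_i(x_k,\mu)\big]+\frac{\|z-y\|^2}{2\gamma}.
$$
3. Accept the trial if, for all $i$,
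$$
\tilde f_i(\hat x,\mu)-\tilde f_i(y,\mu)-\langle\nabla\tilde f_i(y,\mu),\hat x-y\rangle\le\frac{1-\nu}{2\gamma}\|\hat x-y\|^2. \tag{3.1}
$$

The first accepted trial defines $(L_{k+1},\gamma_{k+1},t_{k+1},y_k,x_{k+1})=(L,\gamma,t,y,\hat x)$.

For $m=1$, the candidate is $\hat x=\operatorname{prox}_{\gamma g}(y-\gamma\nabla\tilde f(y,\mu))$. Our lower bounds use this case. They extend to every $m$ by repeating the objective.

Throughout, write
$$
h_k=\sqrt{\gamma_k},\qquad s_k=h_kt_k,\qquad v_k=(x_k-x_{k-1})/h_k .
$$
In Sections 3 and 4, Assumption 2.1 is in force. The constants $c,C>0$ there depend only on the parameters of the algorithm, on $\kappa,L^{\rm sm},D$, and on a bound for $u_0(x_0)$.

**Lemma 3.1.**

(i) The sequence $s_k\ge h_k$ is increasing, and $s_{k+1}^2(1-1/t_{k+1})=s_k^2$.

(ii) A trial with step $\gamma=h^2$ in iteration $k$ satisfies $h\le\sqrt\eta\,h_k$ and
$$
y=x_k+h\omega v_k,\qquad 0\le\omega<1,\qquad 1-\omega\le(h+h_k)/s_k ,
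$$
where $\omega$ depends only on the step sizes.

(iii) $\gamma_k\ge c\mu_k$ and $ck^{2-\sigma}\le s_k^2\le C\eta^k$.

*Proof.* The number $s=ht$ satisfies $s(s-h)=s_k^2$, so $s_k+h/2\le s\le s_k+h$. Together with $L\ge L_k/\eta$, this gives (i) and (ii), with $\omega=(s_k-h_k)/s$.

The test holds whenever $(1-\nu)L\ge L^{\rm sm}$. Therefore
$$
L_0\eta^{-k}\le L_k\le\max\{L_0,\eta L^{\rm sm}/(1-\nu)\}.
$$
Part (iii) follows from $\frac12\sum_{j\le k}h_j\le s_k\le\sum_{j\le k}h_j$. ∎

Let $\omega_k$ be the accepted value of $\omega$, and put
$$
r_k=\frac{y_k-x_{k+1}}{h_{k+1}}=\omega_kv_k-v_{k+1}.
$$
The next estimates are variants of those in [1, 6].

**Proposition 3.2.** For $z\in\operatorname{dom}F$, every $i$, and $\mu=\mu_{k+1}$,
$$
\begin{aligned}
\tilde F_i(x_{k+1},\mu)-\tilde F_i(x_k,\mu)\le{}&\max_j[\tilde F_j(z,\mu)-\tilde F_j(x_k,\mu)]\\
&+\frac{\|z-y_k\|^2-\|z-x_{k+1}\|^2}{2\gamma_{k+1}}-\frac\nu2\|r_k\|^2.
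\end{aligned}\tag{3.2}
$$
The energies $W_{i,k}=\tilde F_i(x_k,\mu_k)+\kappa\mu_k+\frac12\|v_k\|^2$ satisfy
$$
W_{i,k+1}\le W_{i,k}-E_k,\qquad E_k=\tfrac12(1-\omega_k^2)\|v_k\|^2+\tfrac\nu2\|r_k\|^2. \tag{3.3}
$$
In particular, all iterates lie in $\mathcal L$.

*Proof.* By (3.1), the left side of (3.2) is at most $\varphi(x_{k+1})-\frac\nu2\|r_k\|^2$. Strong convexity gives $\varphi(x_{k+1})\le\varphi(z)-\|z-x_{k+1}\|^2/(2\gamma_{k+1})$. Bounding each linearization in $\varphi(z)$ by $\tilde f_j(z,\mu)$ proves (3.2).

Taking $z=x_k$ and using Assumption 2.1(a) gives (3.3). Finally, $F_i(x_k)\le W_{i,k}\le W_{i,0}\le F_i(x_0)+2\kappa\mu_0$. ∎

## 4 Convergence Analysis without a Lower Bound on $L_k$

### 4.1 A logarithmic rate

The first bound combines the energy argument of [1, Section 5.1] with Lemma 3.1(iii).

**Theorem 4.1.** For $\nu\in[0,1)$, $\sigma\in(0,2)$, and $k\ge2$,
$$
u_0(x_k)\le C(\log k)^{-\sigma}.
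$$

*Proof.* Fix $z\in\mathcal L$, and put
$$
w_k=t_kx_k-(t_k-1)x_{k-1},\qquad \delta_k=\min_i[\tilde F_i(x_k,\mu_k)-\tilde F_i(z,\mu_k)]+2\kappa\mu_k .
$$
Let $t=t_{k+1}$ and $z'=(1-1/t)x_k+z/t$. Then $t(z'-y_k)=z-w_k$ and $t(z'-x_{k+1})=z-w_{k+1}$. By convexity, the maximum in (3.2) at $z'$ is at most $-S/t$, where
$$
S=\min_j[\tilde F_j(x_k,\mu_{k+1})-\tilde F_j(z,\mu_{k+1})]\le\delta_k-2\kappa\mu_{k+1}.
$$
Apply (3.2) at $z'$ with an index $i$ attaining $S$, and multiply by $s_{k+1}^2$. This gives
$$
s_{k+1}^2\delta_{k+1}+\tfrac12\|w_{k+1}-z\|^2\le s_k^2\delta_k+\tfrac12\|w_k-z\|^2+2\kappa(s_{k+1}^2-s_k^2)\mu_{k+1}.
$$
Since $\delta_k\ge\min_i[F_i(x_k)-F_i(z)]$, summing and taking the supremum over $z$ yields
$$
u_0(x_k)\le\frac{C+2\kappa\sum_{j=1}^k(s_j^2-s_{j-1}^2)\mu_j}{s_k^2}\le\frac{C\eta^N}{k^{2-\sigma}}+2\kappa\mu_N
$$
for every integer $N\ge0$. The last step splits the sum at $j=N$. Choose $N=\lfloor(1-\sigma/2)\log_\eta k\rfloor$. ∎

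### 4.2 The effect of a margin

When $\nu>0$, inequality (3.3) dissipates energy even if $\omega_k$ is close to one. We exploit this through a position–velocity cross term, a standard device for inertial systems (see, e.g., [17]).

**Theorem 4.2.** If $\nu\in(0,1)$ and $\sigma\in(0,1)$, then $u_0(x_k)\le Ck^{-\min\{\sigma,1-\sigma\}}$ for $k\ge1$.

*Proof.* Put $H_k=\sup_z\min_i[W_{i,k}-F_i(z)]$. Then $H_{k+1}\le H_k-E_k$ and
$$
0\le H_k-u_0(x_k)-\tfrac12\|v_k\|^2\le2\kappa\mu_k .
$$
In (3.2), take $z\in\mathcal L$ and let $i$ attain the maximum. Substituting $y_k=x_{k+1}+h_{k+1}r_k$ gives
$$
u_0(x_{k+1})\le D\|r_k\|/h_{k+1}+\tfrac12\|r_k\|^2+2\kappa\mu_{k+1}.
$$
For $B_k=\langle v_k,x_k-x_0\rangle$, we have
$$
h_{k+1}\|v_{k+1}\|^2=B_{k+1}-B_k+\langle v_k-v_{k+1},x_k-x_0\rangle .
$$
Also $\|v_k-v_{k+1}\|\le\|r_k\|+(1-\omega_k)\|v_k\|\le C\sqrt{E_k}$. Combining these estimates,
$$
h_{k+1}H_{k+1}\le C\sqrt{E_k}+h_{k+1}\big(E_k/\nu+4\kappa\mu_{k+1}\big)+\tfrac12(B_{k+1}-B_k). \tag{4.1}
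$$

Let $q=1+\nu/4$ and $j<k$. Suppose that $H_j\le qH_k$ and $16\kappa\mu_j\le H_k$. Then $\sum_{l=j}^{k-1}E_l\le\nu H_k/4$. Hence $E_l/\nu+4\kappa\mu_{l+1}\le H_k/2$ for $j\le l<k$. Moreover, $|B_j|,|B_k|\le2D\sqrt{H_k}$. Summing (4.1) and applying the Cauchy–Schwarz inequality gives
$$
\tfrac12H_k\sum_{l=j+1}^kh_l\le C\sqrt{(k-j)H_k}.
$$
Since $h_l\ge c\sqrt{\mu_k}$, we conclude that in all cases
$$
H_k\le\max\Big\{\frac{H_j}q,\ 16\kappa\mu_j,\ \frac C{(k-j)\mu_k}\Big\}.
$$
Take $j=\lceil k/q\rceil$ and $\bar\sigma=\min\{\sigma,1-\sigma\}$. For large $k$, we obtain $k^{\bar\sigma}H_k\le\max\{j^{\bar\sigma}H_j,C\}$. Induction completes the proof. ∎

## 5 Sharpness of the Logarithmic Rate

**Theorem 5.1.** Let $\nu=0$, and fix $\sigma\in(0,2)$, $\eta>1$, $\mu_0\in(0,1]$, and $L_0>0$. There is $c>0$ with the following property. For every sufficiently large $K$, there are a convex $5$-Lipschitz function $f$ on $\mathbb R^n$, $n\le K$, and an indicator $g$ of a hyperplane such that Algorithm 1, with $\tilde f=f^\mu$ and $x_0=0$, satisfies
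$$
\min_{0\le k\le K}u_0(x_k)\ge c(\log K)^{-\sigma}.
$$
These problems have $u_0(x_0)\le2$ and satisfy Assumption 2.1 with $\kappa=25/2$, $L^{\rm sm}=1$, and $D=54$.

The constant in Theorem 4.1 is uniform over these problems, so the two bounds match.

We first prescribe a trajectory and then build an objective that produces it. Let $\varepsilon>0$ be small, and let $K$ be large in terms of $\varepsilon$. In the proof, the constants $c,C$ and those in $O(\cdot)$ depend only on $\sigma,\eta,\mu_0,L_0$. Set
$$
N=\lceil3\log_\eta K\rceil,\qquad \rho^2=\varepsilon^3\mu_N,\qquad \rho_k=\rho\min\{1,(k-N)_+/N\}.
$$

### 5.1 The prescribed trajectory

For $k\le N$, let $L_k=L_0\eta^{-k}$. For $k>N$, let $L_k$ be the unique element of $L_0\eta^{\mathbb Z}$ with $\gamma_k\in[1,\eta)$. For large $N$,
$$
L_{N+1}\ge L_N,\qquad L_{k+1}\in\{L_k/\eta,L_k\}\quad(k>N).
$$
These steps determine $s_k$ and $\omega_k$. Since $s_N\ge h_N\ge cK^{3/2}\sqrt{\mu_N}$, Lemma 3.1(ii) shows that
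$$
1-\omega\le\varepsilon/K\quad\text{for every trial in an iteration }k>N. \tag{5.1}
$$

Take an orthonormal basis $e_0,e_{N+1},\dots,e_{K+1}$. Put $\bar x_k=\bar v_k=0$ for $k\le N$, and
$$
\bar v_k=\rho_ke_k-\varepsilon\bar x_{k-1},\qquad \bar x_k=\bar x_{k-1}+h_k\bar v_k\qquad(N<k\le K+1).
$$
With $z=\rho^2e_0$, define $x_k=\bar x_k$ for $k\le2N$, and $x_k=\bar x_k+z$ for $k>2N$. Define $v_k$ as in Section 3, and let $r_k=\omega_kv_k-v_{k+1}$.

Set $a_{N-1}=0$ and $a_{k+1}=a_k+\frac12\omega_k^2\|v_k\|^2-\frac12\|v_{k+1}\|^2$. For $k\in J=\{N-1,\dots,K\}$, put
$$
p_k=r_k/h_{k+1},\qquad \Lambda_k(x)=a_k+\langle p_k,x-x_k\rangle,\qquad I_k=\{x_k+\tau v_k:0\le\tau\le\eta\}.
$$
The vector $p_k$ is the gradient that sends $y_k$ to $x_{k+1}$. The segment $I_k$ contains every trial extrapolation point of iteration $k$. Note that $\Lambda_{N-1}=0$, $a_N=0$, and $I_{N-1}=I_N=\{0\}$. Expanding the definitions gives
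$$
\Lambda_{k+1}(x_{k+1})-\Lambda_k(x_{k+1})=\tfrac12\|r_k\|^2=\tfrac12\gamma_{k+1}\|p_k\|^2. \tag{5.2}
$$

**Lemma 5.2.** We have
$$
\langle v_j,v_k\rangle=\rho_j\rho_k(\mathbf 1_{j=k}+O(\varepsilon)),\qquad a_k=-\tfrac12\rho_k^2(1+O(\varepsilon)),\qquad \|p_k\|=O(\rho_{k+1}), \tag{5.3}
$$
and $\|x\|=O(\varepsilon)$ on each $I_k$. If $j,k\in J$ are distinct, $\max\{j,k\}>N$, and $M=\max\{\rho_j,\rho_k\}$, then
$$
\Lambda_k(x)-\Lambda_j(x)\ge cM^2-C(\rho_k-\rho_j)^2\,\mathbf 1_{j\le k-2}\qquad(x\in I_k). \tag{5.4}
$$
For every $j\in J$,
$$
a_K-\Lambda_j(z)\ge c\rho^2-C(\rho-\rho_j)^2. \tag{5.5}
$$

*Proof.* For $N<i\le k$,
$$
\langle\bar x_k,e_i\rangle=h_i\rho_i\prod_{l=i+1}^k(1-\varepsilon h_l),
$$
and the other coordinates vanish. Thus $\|\bar x_k\|^2\le\eta\rho_k^2/\varepsilon$. The definition of $\bar v_j$ then gives, in turn,
$$
\langle\bar v_j,\bar x_k\rangle=O(\rho_j\rho_k),\qquad \langle\bar v_j,\bar v_k\rangle=\rho_j\rho_k(\mathbf 1_{j=k}+O(\varepsilon)).
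$$
Among the velocities and gradients, the shift by $z$ changes only $v_{2N+1}$, $p_{2N}$, and $p_{2N+1}$, each by $O(\rho^2)e_0$. At these indices $\rho_j=\rho$, so its contributions $O(\rho^4)$ are absorbed by the error terms here and below. Also,
$$
a_k=-\tfrac12\|v_k\|^2-\tfrac12\sum_{N<i<k}(1-\omega_i^2)\|v_i\|^2 .
$$
With (5.1), this proves (5.3) and the bound on $I_k$.

Next we show that
$$
\langle p_j,x_j-x_k\rangle\ge\eta^{-1/2}\rho_j^2-O(\varepsilon M^2). \tag{5.6}
$$
This is trivial for $j=N-1$. For $j\ge N$,
$$
\omega_j\bar v_j-\bar v_{j+1}=\rho_je_j-\rho_{j+1}e_{j+1}+(\varepsilon h_j+\omega_j-1)\bar v_j .
$$
Take the inner product with $\bar x_j-\bar x_k$. The last term vanishes for $j=N$ and otherwise contributes $O(\varepsilon M^2)$. The first two terms contribute $h_j\rho_j^2$ if $k<j$. If $k>j$, put $\pi=\prod_{l=j+2}^k(1-\varepsilon h_l)\in[0,1]$; they then contribute at least
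$$
(1-\pi)h_j\rho_j^2+\pi h_{j+1}\rho_{j+1}^2 .
$$
Both quantities are at least $\rho_j^2$. Division by $h_{j+1}\le\sqrt\eta$ proves (5.6).

By (5.3) and (5.6),
$$
a_k-\Lambda_j(x_k)\ge\eta^{-1/2}\rho_j^2-\tfrac12(\rho_k^2-\rho_j^2)-O(\varepsilon M^2).
$$
For $j>k$, this is at least $cM^2$. For $j<k$, put $d=\rho_k-\rho_j$. The right side is then at least
$$
\eta^{-1/2}M^2-3dM-O(\varepsilon M^2)\ge cM^2-Cd^2.
$$
For $j=k-1$, (5.2) and (5.3) give the better bound $cM^2$. This proves (5.4) at $x=x_k$.

Since $\rho_{j+1},\rho_{k+1}\le2M$, (5.3) gives $\langle p_k-p_j,v_k\rangle\ge-O(\varepsilon M^2)$. Hence (5.4) extends to $I_k$. Finally, the argument for (5.6) with $k<j$ also applies with $z$ in place of $x_k$, $0$ in place of $\bar x_k$, and $M=\rho$. This gives (5.5). ∎

### 5.2 The objective

The negative term in (5.4) comes from the growth of the velocity between iterations $N$ and $2N$. We compensate for it with one extra variable $\xi$, which makes the relative heights of the smoothed affine pieces depend on $\mu$.

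Let $\bar\mu_N=(\mu_N+\mu_{N+1})/2$, and $\bar\mu_i=\mu_i$ for $i>N$. For $j\in J$, define
$$
\psi_j(\mu)=-\mu+\frac{\varepsilon^2}N\sum_{j<i\le2N+1}(\mu-\bar\mu_i)=\psi_j(0)-b_j\mu .
$$
Here $b_j=1-\varepsilon^2(2N+1-j)_+/N$. Put $q_j=(2b_j-\|p_j\|^2)^{1/2}\in[1,2]$ and $P_j=(p_j,q_j)$. Define
$$
\begin{aligned}
\Psi_j(x,\xi)&=\Lambda_j(x)+\psi_j(0)+q_j\xi,\\
\chi(x,\xi)&=\max\{\rho^2-2\langle x,e_0\rangle,\ \|x\|-1\}+4\xi,\\
f&=\max\{\chi,\Psi_{N-1},\dots,\Psi_K\},\qquad g=\iota_{\{\xi=0\}}.
\end{aligned}
$$
Then $f$ is convex and $5$-Lipschitz, in dimension $K-N+3\le K$. Since $\|P_j\|^2=2b_j$,
$$
f^\mu(x,0)\ge\Psi_j^\mu(x,0)=\Lambda_j(x)+\psi_j(\mu). \tag{5.7}
$$

**Lemma 5.3.** Let $k\in J$ and $x\in I_k$. Then
$$
f^\mu(x,0)=\Lambda_k(x)+\psi_k(\mu),\qquad \nabla f^\mu(x,0)=P_k
$$
in each of the following cases:

- (a) $\mu=\mu_{k+1}$;
- (b) $k>N$ and $\mu=\mu_k$;
- (c) $k=N-1$ and $\mu\ge\mu_N$.

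*Proof.* By Lemma 2.2, it suffices to show that $f=\Psi_k$ at $X=(x,0)-\mu P_k$. We treat (a) and (b) first.

*The other affine pieces.* Fix $j\ne k$, and put
$$
M=\max\{\rho_j,\rho_k,\rho/N\},\qquad \Gamma=\Lambda_k(x)-\Lambda_j(x)+\psi_k(\mu)-\psi_j(\mu).
$$
A direct expansion gives
$$
\Psi_k(X)-\Psi_j(X)=\Gamma-\tfrac\mu2\|P_k-P_j\|^2. \tag{5.8}
$$
We have $\bar\mu_i\ge\mu$ for $i\le k$ and $\bar\mu_i\le\mu$ for $i>k$. Hence $\psi_k(\mu)\ge\psi_j(\mu)$.

When $j\le k-2$, a stronger inequality holds:
$$
\psi_k(\mu')-\psi_j(\mu')\ge\frac c\varepsilon(\rho_k-\rho_j)^2\qquad(0\le\mu'\le\mu_k). \tag{5.9}
$$
For $j\ge2N$, the right side is zero and the left side is nonnegative. Otherwise let $k'=\min\{k,2N+1\}\ge j+2$. The mean value theorem gives $\bar\mu_i-\mu_{k'}\ge c(k'-i)\mu_N/N$ for $N\le i\le k'$. Summing over $j<i\le k'$ bounds the left side below by $c\varepsilon^2\mu_N(k'-j)^2/N^2$. Since $\rho_k-\rho_j\le\rho(k'-j)/N$, (5.9) follows.

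If $\max\{j,k\}>N$, then (5.4) and (5.9) give $\Gamma\ge cM^2$ for small $\varepsilon$. If $\{j,k\}=\{N-1,N\}$, then $x=0$, and again
$$
\Gamma=\frac{\varepsilon^2(\mu_N-\mu_{N+1})}{2N}\ge cM^2 .
$$
On the other hand, $\|p_j\|,\|p_k\|=O(M)$ and $|b_j-b_k|\le3\varepsilon^2M/\rho$. Using $|q_j-q_k|\le\frac12|q_j^2-q_k^2|$ and $\mu\le\mu_N$, we get
$$
\mu\|P_k-P_j\|^2\le C\mu_N(1+\varepsilon^4/\rho^2)M^2=C(\mu_N+\varepsilon)M^2 .
$$
Thus (5.8) is positive.

*The piece $\chi$.* By (5.3), $\Lambda_k(x)\ge-\rho^2$. Also $\psi_k(\mu)\ge\psi_K(\mu)=-\mu$. Therefore
$$
\Psi_k(X)=\Lambda_k(x)+\psi_k(\mu)-b_k\mu\ge-\rho^2-2\mu,\qquad \chi(X)\le\chi(x,0)-3\mu .
$$
If $k>2N$, then $\langle x,e_0\rangle\ge\rho^2$, so $\chi(x,0)\le-\rho^2$. If $k\le2N$, then $\chi(x,0)=\rho^2$ and $\mu\ge\mu_{2N+1}\ge2\rho^2$. In both cases $\chi(X)\le\Psi_k(X)$.

*Case (c).* For every $j\in J$,
$$
q_j^2-q_{N-1}^2=2(b_j-b_{N-1})-\|p_j\|^2\ge2\varepsilon^2\rho_{j+1}/\rho-C\rho_{j+1}^2\ge0 .
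$$
So $\Psi_{N-1}$ has the smallest slope in $\xi$ among all pieces, including $\chi$. It is maximal at $(0,-\mu_Nq_{N-1})$ by (a), and it stays maximal as $\xi$ decreases. ∎

### 5.3 Proof of Theorem 5.1

All extrapolation points and candidates have $\xi=0$, so we omit this coordinate. We show by induction that Algorithm 1 produces the prescribed steps and iterates.

*Iterations $k<N$.* By Lemma 5.3(c), the first trial has $\hat x=y=0$ and is accepted.

*The prescribed step passes the test.* Let $N\le k<K$. Every trial has $y\in I_k$, so $\hat x=y-\gamma p_k$. Since $\psi_{k+1}(\mu_{k+1})=\psi_k(\mu_{k+1})$, (5.7) shows that the left side of (3.1) minus its right side is at least
$$
Q(\gamma)=(\Lambda_{k+1}-\Lambda_k)(\hat x)-\tfrac\gamma2\|p_k\|^2 .
$$
For $\gamma=\gamma_{k+1}$, we have $\hat x=x_{k+1}$. Lemma 5.3(b) makes this bound an equality, and $Q(\gamma_{k+1})=0$ by (5.2). Thus the test holds.

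*Earlier trials fail.* For $k=N$, all trials have $y=0$, so $Q$ is affine in $\gamma$. By (5.4), $Q(0)<0$. Hence $Q(\gamma)>0$ for all $\gamma>\gamma_{N+1}$.

For $k>N$, the only possible earlier trial is $\gamma=\eta\gamma_{k+1}$. By (5.1), its candidate satisfies
$$
\hat x-x_{k+1}=h_{k+1}\big[(\eta-1)v_{k+1}-(\eta-\sqrt\eta+O(\varepsilon))v_k\big].
$$
From (5.3),
$$
\begin{aligned}
\langle p_{k+1},\hat x-x_{k+1}\rangle&\ge-O(\varepsilon\rho_{k+1}^2),\\
-\langle p_k,\hat x-x_{k+1}\rangle&=(\eta-1)\rho_{k+1}^2+(\eta-\sqrt\eta)\rho_k^2+O(\varepsilon\rho_{k+1}^2),\\
\gamma_{k+1}\|p_k\|^2&=\rho_{k+1}^2+\rho_k^2+O(\varepsilon\rho_{k+1}^2).
\end{aligned}
$$
Subtracting $Q(\gamma_{k+1})=0$ gives
$$
Q(\eta\gamma_{k+1})\ge\tfrac12(\eta-1)\rho_{k+1}^2+\tfrac12(\sqrt\eta-1)^2\rho_k^2-O(\varepsilon\rho_{k+1}^2)>0 .
$$
This completes the induction.

*The merit values.* We have $F(x_k)\ge\chi(x_k,0)=\rho^2$ for $k\le2N$. For $2N<k\le K$, we have $\psi_k(0)=0$, and so $F(x_k)\ge a_k$. By (5.5) and (5.9) with $k=K$ and $\mu'=0$,
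$$
F(z)\le\max\{-\rho^2,\ a_K-c\rho^2\}.
$$
Now (5.3) gives $u_0(x_k)\ge F(x_k)-F(z)\ge c\varepsilon^3\mu_N$ for all $k\le K$. Fixing $\varepsilon$ proves the lower bound.

Finally, $F(x)\ge\|x\|-1$ and $F(0)\le F(z)+5\rho^2\le1$. Hence $u_0(0)\le2$, and $\mathcal L$ lies in the ball of radius $27$. ∎

## 6 Slow Convergence on a Fixed Problem in Dimension Three

The problem in Theorem 5.1 depends on $K$, and its steps pass the test with equality. The next result needs neither feature.

**Theorem 6.1.** Fix the parameters of Algorithm 1, with any $\nu\in[0,1)$, and let $\alpha\ge14$. There are a convex $4$-Lipschitz $f$ and a proper closed convex $g$ on $\mathbb R^3$, with $f+g$ coercive, such that the run with $\tilde f=f^\mu$ and $x_0=0$ satisfies
$$
u_0(x_k)\ge
\begin{cases}
c\,(\log k)^{-\alpha},&1\le\sigma<2,\\
c\,k^{-(1-\sigma)\alpha/(\alpha-3)},&0<\sigma<1,
\end{cases}
$$
for some $c>0$ and infinitely many $k$.

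### 6.1 Encoding a sequence of planar functions

Put $\Delta_k=\mu_k-\mu_{k+1}$. Call a sequence $(\phi_k)_{k\ge1}$ of convex $1$-Lipschitz functions on $\mathbb R^2$ *admissible* if $\sup|\phi_{k+1}-\phi_k|\le\frac12\Delta_k^2$ for all $k$. Such a sequence has a uniform limit $\phi_\infty$.

**Lemma 6.2.** For every admissible sequence, there is a convex $4$-Lipschitz $f$ on $\mathbb R^3$ such that $f(\cdot,0)-\phi_\infty$ and each $f^{\mu_k}(\cdot,0)-\phi_k^{\mu_k}$ are constant.

*Proof.* Let $q_k=3-\mu_k$ and $\xi_k=-\mu_kq_k$. Then $\xi_{k+1}-\xi_k\ge\Delta_k$. Put $\Psi_k(x,\xi)=\phi_k(x)+q_k\xi+c_k$, with the constants chosen so that
$$
\Psi_{k+1}-\Psi_k=\phi_{k+1}-\phi_k+\Delta_k\big(\xi-\tfrac12(\xi_k+\xi_{k+1})\big).
$$
This difference is nonpositive for $\xi\le\xi_k$ and nonnegative for $\xi\ge\xi_{k+1}$. Hence $f=\sup_k\Psi_k$ equals $\Psi_k$ on the plane $\xi=\xi_k$. In particular, $f$ is finite and $4$-Lipschitz.

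That plane contains $\operatorname{prox}_{\mu_k\Psi_k}(x,0)$ for every $x$. Lemma 2.2 gives the claim for each $k$, and letting $k\to\infty$ gives the claim for $f(\cdot,0)$. ∎

Let $P(r)=r^\alpha$ for $r\ge1$, for $r=0$, and for $r=1/j!$ with $j\ge1$. Extend $P$ affinely between consecutive points $1/j!$. Put
$$
G(x)=P(\|x\|),\qquad g(x,\xi)=G(x)+\iota_{\{0\}}(\xi).
$$
By Lemma 6.2, it suffices to study the planar iteration in which $x_k$ is computed from $\phi_k^{\mu_k}$ and $G$. Since $x_k$ depends only on $\phi_1,\dots,\phi_k$, we may choose these functions successively.

### 6.2 Proof of Theorem 6.1

Call $\phi$ a *base function* if it is convex and $1$-Lipschitz, satisfies $\phi(x)\ge(\|x\|-1)_+$, and vanishes on a disc $B$ centered at the origin. Start with $\phi_1=(\|x\|-1)_+$. Given a finite admissible sequence ending in a base function $\phi$, we extend it to another such sequence whose last index $K$ satisfies the required bound.

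*Step 1: the step size grows exponentially.* Provisionally continue the sequence with $\phi_k=\phi$. The origin is the unique minimizer of the coercive function $\phi+G$. Lemma 6.2 and Theorem 4.1 therefore give $x_k\to0$.

By Lemma 3.1(ii), the extrapolation coefficients are at most $\sqrt\eta$, so the trial points $y$ tend to zero as well. Eventually $y$ and $\hat x=\operatorname{prox}_{\gamma G}(y)$ lie in $B$, where $\phi^\mu=0$. From then on, every first trial is accepted. Thus $\gamma_k\ge\eta^{2k/3}$ for all large $k$.

For a large integer $j$, set
$$
N=j!,\qquad R=1/N,\qquad V^2=jR^\alpha,\qquad \beta=N^{-6},
$$
$$
K=\lfloor\eta^{N/4}\rfloor\quad(\sigma\ge1),\qquad K=\lfloor N^{(\alpha-3)/(1-\sigma)}\rfloor\quad(\sigma<1).
$$
Asymptotic notation below refers to $j\to\infty$, uniformly for $k\le K$, and $A\ll A'$ means $A/A'\to0$. The left and right slopes of $P$ at $R$ satisfy $\lambda_-\le2R^{\alpha-1}$ and $\lambda_+\ge j^2R^{\alpha-1}$. Since $\alpha\ge14$ and $\sigma<2$,
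$$
\lambda_-\ll V^2/R\ll\min\{\lambda_+,\beta\},\qquad V^2\ll\mu_N\beta^2,\qquad \beta\ll\Delta_N^2. \tag{6.1}
$$

Keep $\phi_k=\phi$ up to $k=N-2$. For $N-1\le k\le K$, we take $\phi_k=\max\{\phi,\zeta_k\}$. Each $\zeta_k$ will be convex, $\beta$-Lipschitz, and nonnegative on the unit disc, with $\zeta_k(0)\le\beta$. It will not depend on $k$ for $k\ge N+2$.

These properties give $0\le\phi_k-\phi\le2\beta$, so (6.1) ensures admissibility. Moreover, $\phi_k=\zeta_k$ on $B$. By Lemma 2.2, $\phi_k^{\mu_k}=\zeta_k^{\mu_k}$ on $\frac12B$.

*Step 2: the iterate is placed on the circle of radius $R$.* Fix a unit vector $e$. For $k=N-1$ and then $k=N$, let $y,\gamma$ belong to the first trial for $x_k$. They are determined by the past. Choose
$$
b=\lambda_-e+(Re-y)/\gamma,\qquad \zeta_k(x)=\|b\|-\langle b,x\rangle .
$$
Here $y=o(1)$ and $\gamma$ is exponentially large, so $\|b\|\le\beta$. The candidate is
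$$
\operatorname{prox}_{\gamma G}\big((R+\gamma\lambda_-)e\big)=Re.
$$
It is accepted because the smoothed function is affine on $\frac12B$. Thus $x_{N-1}=x_N=Re$, $v_N=0$, and $s_N\ge c\eta^{N/3}$.

*Step 3: it acquires an almost tangential velocity.* Let $L^*$ be the least element of $L_0\eta^{\mathbb Z}$ with $(1-\nu)L^*\ge1$. Put $\mu=\mu_{N+1}$ and $\gamma^*=\mu/L^*$. Choose $x^+$ with $\|x^+\|=R$ and $\|x^+-x_N\|=\sqrt{\gamma^*}\,V$. Define
$$
w=x_N+L^*\big[(1+\gamma^*\lambda_-/R)x^+-x_N\big],\qquad \zeta_{N+1}(x)=\beta\|x-w\|.
$$
Then $\|w-x_N\|=O(\sqrt\mu\,V)\ll\mu\beta$. The function $\phi_{N+1}^\mu$ equals $\|x-w\|^2/(2\mu)$ on the disc $\|x-w\|\le\mu\beta$, and it is at least $\mu\beta^2/2$ outside that disc. The trial $L^*$ produces $x^+$ and passes the test.

Suppose that a trial $L$ passes. The proof of (3.2), with $z=y=x_N$, gives
$$
(\phi_{N+1}^\mu+G)(\hat x)\le(\phi_{N+1}^\mu+G)(x_N)=O(V^2)\ll\mu\beta^2 .
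$$
Hence $\hat x$ lies in the disc. Also $\hat x\ne x_N$, since otherwise $x_N$ would minimize the smoothed objective and be fixed by the trial $L^*$. On the disc, the test reduces to $(1-\nu)L\ge1$. Consequently $L_{N+1}=L^*$, $x_{N+1}=x^+$, and $\|v_{N+1}\|=V$.

*Step 4: it stays near the circle until iteration $K$.* For $k\ge N+2$, take $\zeta_k(x)=\beta(\|x\|-R)_+$. Then $\phi_K$ is a base function. Let $J_k=|\det(x_k,v_k)|$, so that $J_{N+1}=(1-o(1))RV$. We prove by induction, for $N<k\le K$, that
$$
L_k=L^*,\qquad R-\gamma_k\lambda_-\le\|x_k\|\le R,\qquad J_k\ge RV/2,\qquad \|v_k\|\le2V. \tag{6.2}
$$
These relations imply $\|v_k\|\ge V/2$.

Consider iteration $k$, with $\mu=\mu_{k+1}$ and $L\in\{L^*/\eta,L^*\}$. The extrapolation coefficient $\theta=(t_k-1)/t$ is $\Theta(1)$, and
$$
\|y\|^2=(1+\theta)\|x_k\|^2-\theta\|x_{k-1}\|^2+\theta(1+\theta)\gamma_k\|v_k\|^2 .
$$
By (6.1) and (6.2), $\delta=\|y\|-R=\Theta(\mu V^2/R)$. In particular,
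$$
\gamma\lambda_-\ll\delta\ll\min\{\gamma\lambda_+,\mu\beta,R\}.
$$
The smoothed function has value $\delta^2/(2\mu)$ and gradient $(\delta/\mu)y/\|y\|$ at $y$. Hence $\hat x$ is a positive multiple of $y$, with
$$
\|\hat x\|=R+\min\{0,\ \delta(1-1/L)-\gamma\lambda_-\}.
$$
The smoothed function vanishes at $\hat x$. With $\tau=\delta/\|y-\hat x\|=\min\{1,L\}+o(1)$, the test becomes
$$
2\tau-\tau^2\le(1-\nu)L .
$$
It holds for $L=L^*$. For $L=L^*/\eta$, the left side tends to $1$ if $L\ge1$, and to $2L-L^2>L$ if $L<1$. Both limits exceed $(1-\nu)L$, so this trial fails. This proves the first two relations of (6.2) at $k+1$.

Since $x_{k+1}$ is a positive multiple of $y_k=x_k+h_{k+1}\omega_kv_k$,
$$
J_{k+1}=\omega_k\frac{\|x_{k+1}\|}{\|y_k\|}J_k\ge\big(1-C\eta^{-N/3}-C\mu_{k+1}V^2/R^2\big)J_k .
$$
By the choice of $K$,
$$
K\eta^{-N/3}\to0,\qquad \frac{V^2}{R^2}\sum_{l\le K}\mu_l\le jN^{2-\alpha}\cdot O(N^{\alpha-3})\to0 .
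$$
Multiplying the successive factors gives $J_{k+1}\ge(1-o(1))RV$.

The smoothed function vanishes at both $x_k$ and $x_{k+1}$. Thus (3.2) with $z=x_k$ shows that $G(x_k)+\frac12\|v_k\|^2$ does not increase during this step. It follows that $\|v_{k+1}\|^2\le V^2+2R^\alpha\le4V^2$, which completes the induction.

*Step 5: conclusion.* By (6.2), $G(x_K)\ge R^\alpha-\gamma_K\lambda_-^2\ge\frac12N^{-\alpha}$. Repeating the extension indefinitely gives an admissible sequence whose limit satisfies $\phi_\infty\ge0=\phi_\infty(0)$. For the function $f$ of Lemma 6.2, $f+g$ is coercive. At the last index $K$ of every extension,
$$
u_0(x_K)=\phi_\infty(x_K)+G(x_K)\ge\tfrac12N^{-\alpha}.
$$
Expressing $N$ in terms of $K$ proves the theorem. ∎

**Corollary 6.3.** For every $\sigma\in(1/2,2)$, the rate of [1] can fail on a fixed problem if the lower bound on $L_k$ is omitted. The exponent in Theorem 4.2 cannot be increased for any $\sigma\in(0,1)$.

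*Proof.* For $\sigma\ge1/2$, apply Theorem 6.1 with $\alpha$ large.

For $\sigma<1/2$, take $f(x)=2|x|$ and $g(x)=-x$ on $\mathbb R$, so that $u_0(x)\ge|x|$. If $x_k=o(\mu_k)$, then $y_k=o(\mu_k)$ and $x_{k+1}=y_k+\gamma_{k+1}(1-o(1))$. This contradicts $\gamma_{k+1}\ge c\mu_{k+1}$. ∎

## 7 Conclusions

Nonmonotone backtracking and a decreasing smoothing schedule each preserve polynomial complexity, but their unrestricted combination does not. The worst-case merit rate of SAPGM-Backtracking is $\Theta((\log k)^{-\sigma})$ for every $0<\sigma<2$. A margin in the test restores a polynomial rate exactly when $\sigma<1$, with exponent at most $1/2$. The lower bound on $L_k$ assumed in [1] should therefore be enforced by the algorithm. Starting each search at $\max\{L_k/\eta,L_{\min}\}$ does this at no extra cost per trial.

Two finer questions remain open. For $\nu=0$, we do not know whether the order $(\log k)^{-\sigma}$ is attained in a fixed dimension. For $\nu>0$ and $\sigma\ge1$, our bounds place the worst-case power of $1/\log k$ between $\sigma$ and $14$ without identifying it.
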